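# Enforcing the zigzag inequalities of the Windy Postman Problem without finding them

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we consider the odd, odd-odd and even-even zigzag inequalities for the Windy Postman Problem. Their separation has been conjectured to be NP-hard, and we ask whether they can be enforced by means of other valid inequalities. We give a polynomial-time algorithm that, on any graph, cuts off every point violating an odd or an odd-odd zigzag inequality. A quasi-polynomial version covers all three families. Hence, in the same running times, one can compute a lower bound at least as strong as the corresponding linear programming bound. We also determine how large a linear program must be to imply all zigzag inequalities. For graphs with $n$ vertices, polynomially many edges and at most $k$ odd vertices, with $k\ge2$ fixed, the worst-case size is $n^{\Theta(\log n)}$. The lower bound needs only two odd vertices and facet-inducing even-even inequalities.

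**Key Words:** Windy Postman Problem, Zigzag Inequalities, Separation, Extended Formulations, Nonnegative Rank.

## 1 Introduction

This paper deals with cutting planes for the Windy Postman Problem (WPP). An instance is a connected undirected graph in which every edge has a cost for each of its two directions, and the task is to find a cheapest closed walk using all the edges. The problem is due to Minieka ([14]). It is NP-hard, since it includes the postman problem on mixed graphs ([16]).

Grötschel & Win ([9]) based a cutting-plane algorithm on the odd-cut inequalities, which can be separated in polynomial time ([15]). Corberán, Plana & Sanchis ([4]) added the odd zigzag inequalities. Corberán, Oswald, Plana, Reinelt & Sanchis ([3]) then found the even-even and odd-odd families by studying graphs with four vertices. They conjectured that zigzag separation is NP-hard, and they used heuristics together with the separation of maximally violated mod-$k$ cuts ([2]). These procedures can miss violated inequalities.

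A lower bound, however, is equally useful whichever valid inequalities produce it. We say that an algorithm *enforces* a family if, given a point $x^*$, it either returns a valid inequality violated by $x^*$ or correctly reports that $x^*$ satisfies the whole family. The returned inequality need not belong to the family. We ask how much it costs to enforce the zigzag inequalities, and we prove the following for graphs with $n$ vertices and $m$ edges.

– The odd and odd-odd families can be enforced in polynomial time on every graph. All three families can be enforced with an extra factor $n^{O(\log n)}$ (Theorem 4).

– If the number of odd vertices is bounded, one linear program of size $m^2n^{O(\log n)}$ implies all three families (Theorem 3).

– On a graph with two odd vertices and $O(n^2)$ edges, the facet-inducing even-even inequalities require size $n^{\Omega(\log n)}$, whatever auxiliary variables are used (Theorem 5).

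To our knowledge, no subexponential algorithm was known to enforce any of the three families. Replacing a family by a larger class of disjunctive cuts is an idea applied to other problems by Letchford ([13]). Our results neither assume nor settle the conjecture in [3].

Section 2 fixes the notation and writes each zigzag inequality in two forms. Section 3 reduces the problem to graphs with at most four odd vertices. The relaxations are built in Section 4 and combined into an algorithm in Section 5. Section 6 contains the lower bound.

## 2 Problem formulation and known results

Let $G=(V,E)$ be connected and loopless, with parallel edges allowed. Let $T$ be its set of odd-degree vertices. A set $Y\subseteq V$ is *odd* or *even* according to the parity of $|Y\cap T|$, and $\delta(Y)$ is its cut. For an edge $e=\{i,j\}$, the variables $x_{ij}$ and $x_{ji}$ count its traversals in the two directions. A *tour* is an integer solution of

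$$s_e:=x_{ij}+x_{ji}-1\ge0\qquad\forall e=\{i,j\}\in E,\tag{1}$$

$$\sum_{\{i,j\}\in\delta(i)}(x_{ij}-x_{ji})=0\qquad\forall i\in V,\tag{2}$$

$$x\ge0.\tag{3}$$

The convex hull of the tours is the polyhedron $\mathrm{WPP}(G)$. We write $s(A)=\sum_{e\in A}s_e$, and similarly for other vectors. Every tour has $s(\delta(Y))\equiv|Y\cap T|\pmod 2$, and so satisfies the *odd-cut inequalities*

$$s(\delta(Y))\ge1\qquad\forall\,Y\text{ odd}.\tag{4}$$

A *relaxation* is a polyhedron containing $\mathrm{WPP}(G)$, given as the projection of a linear system with auxiliary variables. Its *size* is the number of inequalities in the system. It *implies* the inequalities that all its points satisfy.

A zigzag inequality starts from a partition $M^1,M^2,M^3,M^4$ of $V$. Let $E_{ab}$ be the set of edges between $M^a$ and $M^b$, and put $s_{ab}=s(E_{ab})$, $S=M^1\cup M^3$ and $C=\delta(S)$. Each edge of $C$ has a *zigzag direction*, given in the table below. Let $C^+$ contain the edges whose zigzag direction leaves $S$, and let $C^-=C\setminus C^+$.

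Given $F\subseteq C$, the *reference direction* of $e\in C$ is the zigzag direction if $e\notin F$, and the opposite one if $e\in F$. Let $O$ and $I$ contain the edges whose reference direction leaves and enters $S$, respectively. The set $F$ must satisfy the condition in the last column.

| Family | Odd parts | Zigzag directions | $C^-$ | $\lvert I\rvert-\lvert O\rvert$ |
|---|---|---|---|---|
| odd | all four | 1→2, 2→3, 3→4, 4→1 | $E_{23}\cup E_{14}$ | 0 |
| even-even | $M^2,M^4$ | 1→2, 2→3, 4→3, 1→4 | $E_{23}\cup E_{34}$ | 0 |
| odd-odd | $M^2,M^3$ | 1→2, 2→3, 3→4, 1→4 | $E_{23}$ | 1 |

Let $\rho_e$ be the variable of $e\in C$ opposite to its reference direction, and define

$$N^-=\rho(O)+s(F\cap C^+),\qquad N^+=\rho(I)+s(F\cap C^-).$$

Both are nonnegative under (1) and (3). After substituting $x_{ij}+x_{ji}=1+s_e$, inequalities (8), (11) and (14) of [3] become

$$\text{odd:}\qquad s(\delta(M^1\cup M^2))+2N^-\ge2,\tag{5}$$

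$$\text{even-even:}\qquad s(\delta(M^3))+2s_{24}+2N^-\ge2,\tag{6}$$

$$\text{odd-odd:}\qquad s_{23}+s_{13}+s_{24}+N^-\ge1.\tag{7}$$

For $y\in\mathbb R^E$, let

$$\omega(y)=y(C)+2y(E_{13}\cup E_{24})=y(\delta(M^1\cup M^2))+y(\delta(M^1\cup M^4)).$$

**Proposition 1** *Under (2), inequalities (5), (6) and (7) are respectively equivalent to*

$$s(\delta(M^1\cup M^4))+2N^+\ge2,\tag{5'}$$

$$s(\delta(M^1))+2s_{24}+2N^+\ge2,\tag{6'}$$

$$\omega(s)+2N^+\ge3.\tag{7'}$$

*A solution of (1)–(3) has $\omega(s)<4$ if it violates (5) or (6), and $\omega(s)<3$ if it violates (7).*

**Proof:** The net flow on $e\in C$ in its reference direction is $1+s_e-2\rho_e$. By (2), these quantities have the same sum over $O$ as over $I$. Since $O=(C^+\setminus F)\cup(C^-\cap F)$, this says that

$$s(C^+)+2N^+=s(C^-)+2N^-+|I|-|O|.$$

Substituting into (5), (6) and twice (7) gives the equivalences. The bounds follow by adding (5) to (5'), by adding (6) to (6'), and from (7'), respectively. ♦

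## 3 Reduction to four odd vertices

A *contraction* $G'$ of $G$ is obtained by shrinking the classes of a partition of $V$ and deleting loops. Tours of $G$ restrict to tours of $G'$, and solutions of (1)–(4) restrict to solutions of (1)–(4). Thus every inequality valid for $\mathrm{WPP}(G')$ is valid for $\mathrm{WPP}(G)$.

Recall that a *$T$-join* is an edge set whose odd-degree vertices are those of $T$. We use $T$-joins in the way Karger ([11]) uses tree packings to locate small cuts.

**Proposition 2** *Given a rational $x^*$ satisfying (1)–(4), one can compute in polynomial time $O(mn^2)$ contractions of $G$, each with at most four odd vertices, such that every zigzag inequality violated by $x^*$ is a zigzag inequality of the same family for one of them. In the odd-odd case, that contraction can be taken to have exactly two odd vertices.*

**Proof:** Edmonds & Johnson ([5]) proved that every nonnegative vector satisfying (4) dominates a convex combination of incidence vectors $\chi^J$ of $T$-joins. For $s^*$, such a combination with at most $m+1$ joins, all of them forests, can be found in polynomial time ([8]).

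For each of these joins $J$ and each $Z\subseteq J$ with $|Z|\le2$, shrink the components of $(V,J\setminus Z)$. A component is odd exactly when an odd number of edges of $J$ leave it. These edges lie in $Z$, so at most $2|Z|$ components are odd.

Consider a violated inequality. In the odd and even-even cases, $M^1\cup M^2$ and $M^1\cup M^4$ have the same parity, so every $\omega(\chi^J)$ is even. As $\omega(s^*)<4$, some $J$ has $\omega(\chi^J)\le2$. In the odd-odd case, every $\omega(\chi^J)$ is odd and $\omega(s^*)<3$, so some $J$ has $\omega(\chi^J)=1$.

Let $Z$ consist of the edges of this $J$ that join different parts. Then $|Z|\le\omega(\chi^J)$, and every component of $(V,J\setminus Z)$ lies inside one part. Shrinking these components changes neither the parities of the parts nor the edges between them. ♦

## 4 Relaxations that imply the zigzag inequalities

In Sections 4.1 and 4.3 we express disjunctions by sums of cones, following Balas ([1]). Introduce a variable $x_0\ge0$, put $s_e=x_{ij}+x_{ji}-x_0$, and multiply all right-hand sides by $x_0$. Let $L$ be the cone given by (1)–(3). The equivalences of Proposition 1 still hold. A cone $K$ containing $(1,x)$ for all tours $x$ defines the relaxation $\{x:(1,x)\in K\}$. Sums and intersections of cones have formulations whose size is the sum of the sizes.

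We will use systems of the form

$$s(\delta(Y))\ge x_0\,h(Y\cap U)\qquad\forall\,Y\subseteq V,\tag{8}$$

where $U\subseteq V$, $h\ge0$ and $h(\emptyset)=h(U)=0$. By the max-flow min-cut theorem, (8) says that, for each $U'\subseteq U$, the capacities $s$ admit a flow of value $x_0h(U')$ from $U'$ to $U\setminus U'$. It therefore has a formulation of size $O(2^{|U|}m)$.

### 4.1 Odd zigzag inequalities

**Theorem 1** *For fixed $k$, every graph with at most $k$ odd vertices has a relaxation of size $O(m)$ that implies all odd-cut and odd zigzag inequalities.*

**Proof:** For a partition $\mu$ of $T$ into pairs, let $\mu(Y)$ be the number of pairs separated by $Y$. Let $B_\mu$ consist of the points of $L$ with $s(\delta(Y))\ge x_0\mu(Y)$ for all $Y$. This is a system of type (8). We use the cone $\sum_\mu B_\mu$.

For a tour, the multigraph with $s_e$ copies of each edge $e$ has $T$ as its set of odd vertices. It therefore contains edge-disjoint paths pairing up $T$, and the tour lies in the corresponding $B_\mu$.

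Since $\mu(Y)\equiv|Y\cap T|\pmod2$, each $B_\mu$ satisfies (4). Now fix an odd zigzag inequality. Some pair of $\mu$ has exactly one end in the odd set $M^1$. That pair is separated by $Y=M^1\cup M^2$ or by $Y=M^1\cup M^4$. Both sets are even, so $\mu(Y)\ge2$. Hence $B_\mu$ satisfies (5) or (5'), and these are equivalent. ♦

### 4.2 Odd-odd zigzag inequalities

Here $T=\{t,t'\}$, and we consider the inequalities with $t\in M^2$ and $t'\in M^3$. An *odd flow* is a flow of value one from $t$ to $t'$ whose net value on every edge is an odd integer. An inequality *follows* an odd flow $g$ if, on each edge of $C$, $g$ sends exactly one unit in the reference direction.

**Proposition 3** *Given a rational $x^*$ satisfying (1)–(4), one can compute in polynomial time at most $m+1$ odd flows such that every odd-odd inequality with $t\in M^2$ violated by $x^*$ follows one of them.*

**Proof:** By (4), there is a unit flow $z$ from $t$ to $t'$ with $|z_e|\le s^*_e$. Let $g^*$ be $z$ plus the net flow of $x^*$. An Euler trail from $t$ to $t'$ gives an odd flow $g^0$, and $(g^*-g^0)/2$ is a circulation.

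By total unimodularity, this circulation is a convex combination of at most $m+1$ integer circulations obtained by rounding its entries up or down. The combination can be computed in polynomial time. Hence $g^*=\sum_i\lambda_ig^i$, where the $g^i$ are odd flows and $|g^i_e-g^*_e|<2$.

Fix a violated inequality and measure flows on $C$ in the direction entering $S$. Put $\varepsilon_e=1$ on $I$ and $\varepsilon_e=-1$ on $O$. Then

$$g^*_e-\varepsilon_e=s^*_e-2\rho^*_e+z_e\le2s^*_e\quad(e\in I),$$

$$g^*_e-\varepsilon_e=2\rho^*_e-s^*_e+z_e\le2\rho^*_e\quad(e\in O).$$

If $g^i_e>\varepsilon_e$ for some $i$, then $g^*_e>\varepsilon_e$, and so $g^j_e\ge\varepsilon_e$ for all $j$. The flows with $g^i_e>\varepsilon_e$ therefore have total weight at most $\max\{0,g^*_e-\varepsilon_e\}/2$. Summing over $C$ gives at most

$$s^*(I)+\rho^*(O)\le s^*_{23}+N^-(x^*)<1,$$

because (7) is violated. Thus some $g^i$ has $g^i_e\le\varepsilon_e$ on all of $C$. Both sides sum to one over $C$, so equality holds throughout. ♦

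**Theorem 2** *If $T=\{t,t'\}$ and $g$ is an odd flow, there is a relaxation of size $O(n^4+n^2m)$ that implies all odd-odd inequalities following $g$.*

**Proof:** *Construction.* Call an edge $e$ *thin* if $|g_e|=1$. For such an edge, let $a_e$ be its arc in the direction of $g$, and $\bar a_e$ the opposite arc.

A *ladder* consists of vertices $p_1,\dots,p_{h+1}$ and $q_0,\dots,q_h$, with $p_1=q_0=t'$ and $p_{h+1}=q_h=t$, together with the following for each $i=1,\dots,h$:

– a walk from $q_{i-1}$ through $p_{i+1}$ to $q_i$;

– a *chord* from $p_i$ to $q_i$, which is either *ordinary* (any directed walk) or *special* (a single arc $a_e$).

Its *load* is $(\pi,\kappa,\tau)$. Here $\pi_e$ counts the uses of edge $e$ by the walks, $\kappa_a$ counts the uses of arc $a$ by ordinary chords, and $\tau_e$ counts the uses of $a_e$ as a special chord.

Loads can be modelled by flows. Send one unit from $(t',t')$ to $(t,t)$ in the complete digraph on $V\times V$. An amount $\lambda$ on the arc $(p,q)\to(p',q')$ creates walk demands $\lambda$ from $q$ to $p'$ and from $p'$ to $q'$, and a chord demand $\lambda$ from $p$ to $q'$. For each ordered pair of vertices, route the total demand of each kind as a flow in $G$. Chord demand may also be assigned to special chords joining that pair.

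This system has size $O(n^4+n^2m)$, and every ladder gives a solution. By flow decomposition, the total load of any solution dominates a convex combination of loads of ladders. The relaxation consists of this system, (1)–(3), $\pi\le s$, and

$$\pi_e+2\kappa_{a_e}\le s_e,\qquad\kappa_{\bar a_e}\le x_{\bar a_e},\qquad\tau_e\le s_e\qquad\forall e\text{ thin}.\tag{9}$$

*It contains $\mathrm{WPP}(G)$.* The projection is convex and closed under adding solutions of (2) and (3), so it suffices to consider a vertex $x$ of $\mathrm{WPP}(G)$. The edges with $s_e>0$ form a forest. Otherwise we could push one unit either way around a cycle of such edges, changing one positive variable on each, and $x$ would be the midpoint of two tours. Hence the edges with odd $s_e$ form a single path $P$, which we order from $t'$ to $t$.

Build a digraph $H$ with the following arcs:

– both arcs of every edge that is not thin;

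– $\bar a_e$, if $e$ is thin and $x_{\bar a_e}\ge1$;

– $a_e$, if $e$ is thin and $s_e\ge1$. This arc is called special if $e\in P$. Otherwise $s_e\ge2$.

Let $U$ be the set reachable from $t'$ in $H$, and suppose that $t\notin U$. All edges of $\delta(U)$ are thin. If $a_e$ enters $U$, then $x_{\bar a_e}=0$, and the net flow of $x$ out of $U$ on $e$ is at most $-1$. If $a_e$ leaves $U$, then $s_e=0$, and that net flow is at most $1$. So the total net flow of $x$ out of $U$ is at most that of $g$, which is $-1$. This contradicts (2).

Thus $H$ has a simple directed path from $t'$ to $t$. Cut it into pieces at the vertices of $P$. Each special arc on it is a piece by itself.

Put $q_0=t'$. While $q_{i-1}\ne t$, choose, among the pieces starting at or before $q_{i-1}$ on $P$, one that ends furthest along $P$. Let $p_i$ and $q_i$ be its first and last vertices. Then $q_i$ comes after $q_{i-1}$. By maximality, $p_{i+1}$ comes after $q_{i-1}$, and by its choice it comes no later than $q_i$. These pieces and $P$ form a ladder with $\pi=\chi^P$. No arc is used by two chords, so (9) holds.

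*It implies the inequalities.* Fix an inequality following $g$, and let $\kappa^{\rm out}$ be the sum of $\kappa$ over the arcs leaving $S$. These arcs are the $a_e$ with $e\in O$ and the $\bar a_e$ with $e\in I$. By (9) and $\pi\le s$,

$$\omega(s)+2N^+\ge\omega(\pi)+2\kappa^{\rm out}+2\tau(F\cap C^-).$$

To obtain (7'), it suffices to show that the right-hand side is at least 3 for each ladder.

The concatenated walks lead from $t'\in S$ to $t\notin S$, so $\omega(\pi)$ is odd. We may assume that $\omega(\pi)=1$. Then the concatenation stays in $M^3$, moves once to $M^2$, and stays there. Let $i$ be the first index with $q_i\in M^2$. Since $p_i$ is visited no later than $q_{i-1}$, we have $p_i\in M^3$. If chord $i$ is ordinary, then $\kappa^{\rm out}\ge1$. If it is special, its edge has reference direction $3\to2$ and so belongs to $F\cap C^-$. ♦

### 4.3 Even-even zigzag inequalities

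Here we impose, simultaneously for all odd cuts, the disjunction "some edge of the cut is repeated". We use the method of Fiorini, Huynh & Weltge ([6]), which builds on [10], for turning a Boolean formula into a relaxation. The formula is Savitch's recursion for connectivity ([18]). The construction covers the other two families as well.

**Theorem 3** *For fixed $k$, every graph with at most $k$ odd vertices has a relaxation of size $m^2n^{O(\log n)}$ that implies all odd-cut inequalities and all zigzag inequalities.*

**Proof:** For $e\in E$, let $Q_e$ consist of the points of $L$ such that

– $s_e\ge x_0$,

– $s(\delta(Y))\ge x_0$ for all odd $Y$, and

– $s(\delta(Y))\ge2x_0$ for all even $Y$ with $e\in\delta(Y)$.

By (8) with $U=T\cup e$, this cone has size $O(m)$. It contains every tour with $s_e\ge1$.

A zigzag inequality is valid for $Q_e$ whenever $e\in\delta(M^2)$:

– *Odd case.* The edge $e$ lies in the cut of one of the even sets $M^1\cup M^2$ and $M^1\cup M^4$. This gives (5) or (5').

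– *Even-even case.* If $e\in E_{24}$, then (6) is immediate. If $e\in E_{23}$, the even set $M^3$ gives (6). If $e\in E_{12}$, the even set $M^1$ gives (6').

– *Odd-odd case.* If $e\in E_{23}\cup E_{24}$, then (7) is immediate. If $e\in E_{12}$, then $\omega(s)\ge s(\delta(M^1))+s(\delta(M^3))\ge3x_0$, which gives (7').

Let $K_0(u,u)=L$. For $u\ne v$, let $K_0(u,v)$ be the sum of the cones $Q_e$ over the edges joining $u$ and $v$, an empty sum being $\{0\}$. Define

$$K_{\ell+1}(u,v)=\sum_{w\in V}\big(K_\ell(u,w)\cap K_\ell(w,v)\big).$$

By induction, $K_\ell(u,v)$ has size $O((2n)^\ell m^2)$, and it contains every tour in which a walk of at most $2^\ell$ edges with $s_e\ge1$ joins $u$ and $v$. If $Y$ separates $u$ from $v$, then, for each $w$, it separates $u$ from $w$ or $w$ from $v$. Another induction gives

$$K_\ell(u,v)\subseteq\sum_{e\in\delta(Y)}Q_e.$$

Take $\ell=\lceil\log_2n\rceil$ and use the cone $\sum_\mu\big(L\cap\bigcap_{\{u,v\}\in\mu}K_\ell(u,v)\big)$, where $\mu$ ranges over the pairings of $T$. As in Theorem 1, it contains all tours. An odd set $Y$ separates a pair of every $\mu$, so the cone lies in $\sum_{e\in\delta(Y)}Q_e$. This gives (4) and, with $Y=M^2$, every zigzag inequality. ♦

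## 5 The cutting-plane procedure

Given a rational point $x^*$, we perform the following steps and stop at the first violation:

1) Check (1)–(3), and check (4) with the algorithm of [15].

2) Compute the contractions of Proposition 2.

3) For each contraction, test whether the restriction of $x^*$ lies in the relaxation of Theorem 1.

4) For each contraction with two odd vertices, each way of naming them $t,t'$, and each odd flow from Proposition 3, test the relaxation of Theorem 2.

5) For each contraction, test the relaxation of Theorem 3.

**Theorem 4** *On every graph, steps 1–4 enforce (1)–(4) and the odd and odd-odd zigzag inequalities in polynomial time. Steps 1–5 also enforce the even-even inequalities, in time $n^{O(\log n)}$ times a polynomial in the input length.*

**Proof:** There are polynomially many tests. Each asks whether an explicit system $Ax^*+By\ge b$ has a solution $y$. These systems have polynomial length in steps 3 and 4, and quasi-polynomial length in step 5.

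If a test fails, linear programming finds a vertex $u$ of $\{u\ge0:uB=0,\ \sum_iu_i=1\}$ with $uAx^*<ub$. The inequality $uAx\ge ub$ is valid for the relaxation, and hence for $\mathrm{WPP}(G)$. If all tests succeed, Propositions 2 and 3 and Theorems 1–3 show that no inequality of the stated families is violated. ♦

**Corollary 1** *Let $c$ be a nonnegative integer cost vector with optimal tour cost $z_{\rm opt}$. Let $z$ be the minimum of $cx$ subject to (1)–(4) and all odd and odd-odd zigzag inequalities. An integer $\beta$ with $z\le\beta\le z_{\rm opt}$ can be computed in polynomial time. If the even-even inequalities are included in the definition of $z$, quasi-polynomial time suffices.*

**Proof:** The inequalities that the procedure can return have polynomial (respectively, quasi-polynomial) encoding length, independently of $x^*$. For an integer $\beta$, let $P_\beta$ be defined by all of them and $cx\le\beta$.

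Run the ellipsoid method for nonemptiness ([8]) on $P_\beta$, using the test $cx\le\beta$ and our procedure as the oracle, and stop as soon as a point is accepted. Until then, all answers are correct for $P_\beta$, and every point of $P_\beta$ would be accepted. An accepted point proves $z\le\beta$. Otherwise $P_\beta$ is empty, which proves $z_{\rm opt}>\beta$.

Bisection between $-1$ and $\sum(c_{ij}+c_{ji})$ yields $\beta$ with $z\le\beta$ and $z_{\rm opt}>\beta-1$. ♦

The dependence of the contractions on $x^*$ matters. In $K_n$ with $n$ even, every perfect matching is the vector $s$ of a tour. Rothvoss's bound for the odd-cut slack matrix of perfect matchings ([17]) then shows that a single relaxation implying (4) has exponential size.

## 6 A lower bound for the even-even inequalities

Let $G_n$ have $n$ vertices, two parallel edges between every pair, and a third edge between two vertices $t$ and $t'$. Its only odd vertices are $t$ and $t'$. Let $D$ be the orientation that directs the two edges of each pair oppositely and the extra edge from $t$ to $t'$. Note that $D$ is an odd flow.

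**Theorem 5** *Every relaxation of $\mathrm{WPP}(G_n)$ that implies the facet-inducing even-even zigzag inequalities has size $n^{\Omega(\log n)}$. This holds even if only those whose reference directions agree with $D$ are required.*

Thus Theorem 2 has no analogue for this family. As in [7], we first prove a degree lower bound for a function that counts witnesses minus one, and then transfer it to a slack matrix.

A *conjunction* is the indicator function of prescribed values for some bits, which it is said to *read*. For $\varphi:\{0,1\}^\nu\to\mathbb R_{\ge0}$, let $\deg_+\varphi$ be the least $d$ such that $\varphi$ is a nonnegative combination of conjunctions reading at most $d$ bits. We use the following result of Kothari, Meka & Raghavendra.

**Proposition 4** ([12], Theorem 1.7 of the arXiv version) *There are constants $c_1,c_2>0$ and functions $\gamma_b:\{0,1\}^b\times\{0,1\}^b\to\{0,1\}$ with the following property. If $\varphi:\{0,1\}^\nu\to\mathbb R_{\ge0}$ has mean one and $b\ge c_2\log\nu$, then the matrix with entries $\varphi(\gamma_b(\alpha_1,\beta_1),\dots,\gamma_b(\alpha_\nu,\beta_\nu))$, indexed by $\alpha,\beta\in(\{0,1\}^b)^\nu$, has nonnegative rank at least*

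$$2^{\,c_1b\,(\deg_+(\varphi+1/\nu)-8\deg\varphi)}.$$

### 6.1 A function of large nonnegative degree

Let $r\ge21$ and $\Lambda=2^r(2r+4)$. Consider the *positions* $(v,j)$ with $v\in\{0,1\}^r$ and $0\le j\le2r+3$. Number them $0,\dots,\Lambda-1$ in lexicographic order, and append a position $\Lambda$. The positions with the same $v$ form *block* $v$. *Step* $i$ joins positions $i$ and $i+1$, and we also name it by its first position.

For $a=0,\dots,r+1$, declare the steps $(v,2a)$ and $(v\oplus e_a,2a+1)$ to be *twins*. Here $e_1,\dots,e_r$ are the unit vectors and $e_0=e_{r+1}=0$. This is a perfect matching between the even-numbered and the odd-numbered steps.

A *string* $z$ assigns a bit to each position, with $z_0=0$ and $z_\Lambda=1$. Step $i$ is *crossed* if $z_i\ne z_{i+1}$. Define

$$\varphi(z)=(\text{number of twin pairs containing a crossed step})-1.$$

As a function of $z_1,\dots,z_{\Lambda-1}$, it satisfies $0\le\varphi\le\Lambda/2$ and $\deg\varphi\le4$. It vanishes on the $\Lambda$ monotone strings $0\cdots01\cdots1$.

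**Proposition 5** *If $0\le\eta\le1/(64\Lambda)$, then $\deg_+(\varphi+\eta)>(r-1)/20$.*

**Proof:** For $A\subseteq\{1,\dots,r\}$, let $v_{-A}$ be $v$ with the digits in $A$ deleted. For $w\in\{0,1\}^r$, define the string

$$z^{w,A}(v,j)=1\iff(v_{-A},j)>_{\rm lex}(w_{-A},0).$$

Inside blocks, this string changes only at the $2^{|A|}$ steps $(v,0)$ with $v_{-A}=w_{-A}$, where it rises. From one block to the next, $v_{-A}$ either does not increase or passes to its immediate successor, so the string cannot rise there. It therefore falls $2^{|A|}-1$ times, always at the last step of a block.

It follows that $\varphi(z^{w,A})\le62$ when $|A|=5$. The string $z^{w,a}:=z^{w,\{a\}}$ has three crossed steps, no two of them twins, so $\varphi(z^{w,a})=2$.

Let $w^0$ and $w^1$ be $w$ with digit $a$ set to 0 and to 1. Obtain $\tilde z^{w,a}$ from $z^{w,a}$ by moving its two rises to the twin steps $(w^0,2a)$ and $(w^1,2a+1)$. Then $\varphi(\tilde z^{w,a})=1$, and the two strings differ only in blocks $w^0$ and $w^1$.

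Choose uniformly a word $w$, a set $A$ of five digits, and a digit $a\in A$. For a function $\psi$ on strings, put

$$\mathcal L(\psi)=\mathbb E\,\psi(z^{w,A})-64\,\mathbb E\,\psi(z^{w,a})+64\,\mathbb E\,\psi(\tilde z^{w,a})+64\sum_{z\text{ monotone}}\psi(z).$$

We have $\mathcal L(\varphi)\le62-128+64=-2$ and $\mathcal L(1)=1+64\Lambda$. Hence $\mathcal L(\varphi+\eta)<0$. It remains to prove that $\mathcal L(\Gamma)\ge0$ for every conjunction $\Gamma$ reading $d\le(r-1)/20$ bits.

This is clear if a monotone string satisfies $\Gamma$. Otherwise $\Gamma$ contains an *inversion*: it requires a 1 at some position and a 0 at a later one.

Call $(w,a)$ *critical* if $z^{w,a}$ satisfies $\Gamma$ and $\Gamma$ reads a position in block $w^0$ or $w^1$. Let $\theta$ be the probability of this event. Then

$$\mathbb E\,\Gamma(z^{w,a})-\mathbb E\,\Gamma(\tilde z^{w,a})\le\theta.\tag{10}$$

Call $(w,a,A)$ *clean* if, for each position $(v,j)$ read by $\Gamma$, the first digit other than $a$ in which $v$ and $w$ differ, if there is one, is outside $A$. In that case $z^{w,A}$ and $z^{w,a}$ agree on all positions read. Given $(w,a)$, at most $d$ digits must be avoided, so the triple is clean with probability at least $1-4d/(r-1)\ge4/5$.

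Now fix $A$ and $w_{-A}$, which determine $z^{w,A}$. There remain $5\cdot2^5=160$ equally likely choices of $a$ and of the digits of $w$ in $A$. None of them is both critical and clean unless $z^{w,A}$ satisfies $\Gamma$. We claim that in any case at most two are.

First, $\Gamma$ determines $a$. Indeed, $z^{w,a}(v,j)$ is nondecreasing in $(v_{-a},j)$. So the two positions of an inversion lie in different blocks, and $a$ is the first digit in which these blocks differ.

Second, suppose that $w$ and $w'$ both give critical and clean choices. Then $\Gamma$ reads a position in a block $v$ with $v_{-a}=w_{-a}$. This $v$ differs from $w'$ only within $A$, so the cleanness of $(w',a,A)$ forces $v_{-a}=w'_{-a}$. Thus $w$ and $w'$ differ at most in digit $a$, and the claim follows.

Comparing the two estimates for the probability of a critical and clean choice gives

$$\tfrac45\,\theta\le\tfrac2{160}\,\mathbb E\,\Gamma(z^{w,A}).$$

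Hence $\mathbb E\,\Gamma(z^{w,A})\ge64\theta$, and (10) yields $\mathcal L(\Gamma)\ge0$. ♦

### 6.2 Tours and inequalities

**Proof of Theorem 5:** Regard $\varphi$ as a function of $\nu=32\Lambda^2$ bits by adding unused ones. Let $b=\lceil c_2\log\nu\rceil=\Theta(r)$. Since $\mathbb E\varphi/\nu\le1/(64\Lambda)$, Proposition 5 bounds $\deg_+(\varphi/\mathbb E\varphi+1/\nu)$ from below. Proposition 4 then shows that the matrix

$$\Phi(\alpha,\beta)=\varphi\big(\gamma_b(\alpha_1,\beta_1),\dots,\gamma_b(\alpha_{\Lambda-1},\beta_{\Lambda-1})\big)$$

has nonnegative rank $2^{\Omega(r^2)}$. We realize $2\Phi$ as a matrix of slacks.

Choose disjoint layers of vertices $V_0=\{t\}$, $V_\Lambda=\{t'\}$, and $V_i=\{i\}\times\{0,1\}^b$ for $0<i<\Lambda$. For each step $i$ and each $(u,v)\in V_i\times V_{i+1}$, choose a further vertex $y(u,v)$. Together with two spare vertices, this takes $2^{O(r)}$ vertices. For large $n$, we can therefore work inside $G_n$ with $r=\Theta(\log n)$.

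*The tour for $\alpha$.* Put $u_0=t$, $u_\Lambda=t'$, $u_i=(i,\alpha_i)$ otherwise, and $y_i=y(u_i,u_{i+1})$. Start by traversing every arc of $D$ once, and make the following changes:

– for even $i$, traverse once more the arcs of $D$ from $y_i$ to $u_i$ and to $u_{i+1}$;

– for odd $i$, traverse once more the arcs of $D$ from $u_i$ and from $u_{i+1}$ to $y_i$;

– for each twin pair $i,i'$ with $i$ even, reverse the arc of $D$ from $y_i$ to $y_{i'}$.

The reversals restore the balance at all the $y_i$. Each inner vertex $u_i$ gains one entering and one leaving traversal. The vertex $t$ gains an entering one and $t'$ a leaving one, which offsets the extra edge. The result is a tour $x^\alpha$.

*The inequality for $\beta$.* Give $t$ the bit 0, $t'$ the bit 1, and $(i,\xi)\in V_i$ the bit $\gamma_b(\xi,\beta_i)$. Place the vertices with bit 0 in $M^2$ and those with bit 1 in $M^4$. If $u$ and $v$ have equal bits, place $y(u,v)$ in their part. Otherwise place it in $M^1$ for an even step and in $M^3$ for an odd step. Put one spare vertex in $M^1$, the other in $M^3$, and all remaining vertices in $M^2$.

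Choose $F$ so that the reference directions agree with $D$. The odd parts are $M^2$ and $M^4$, and $|I|=|O|$ because $D$ is balanced at every vertex of $S$. So we have an even-even inequality.

By Theorem 2 of [3], such an inequality with connected parts is facet-inducing under two conditions. First, every two parts must be joined by an edge outside $F$. This holds because $D$ has arcs in both directions between them. Second, after shrinking the parts and deleting two edges of $E_{13}$ and one of $E_{24}$, the reference directions must extend to a balanced orientation. Here $D$ provides one, once we delete two opposite arcs in $E_{13}$ and the extra edge.

*The slack.* We evaluate (6') at $x^\alpha$. Let $z$ be the string of bits of $u_0,\dots,u_\Lambda$. Then $s(\delta(M^1))$ is twice the number of crossed even steps, and $s_{24}=0$. Every repeated edge in $C$ has the zigzag direction in $D$, so $s(F)=0$.

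A reversed edge, directed in $D$ from $y_i$ to $y_{i'}$, belongs to $I$ exactly when step $i'$ is crossed and its twin $i$ is not. Thus $N^+$ counts the crossed odd steps whose twin is not crossed, and

$$s(\delta(M^1))+2s_{24}+2N^+-2=2\varphi(z)=2\Phi(\alpha,\beta).$$

By the proof of Proposition 1, this is also the slack of (6).

We finish with the argument of Yannakakis ([19]). Suppose that a relaxation of size $\sigma$ implies all these inequalities. By Farkas' lemma, the slack of each is, on the solutions of the system, a nonnegative combination of the $\sigma$ slacks of the system and the constant 1. Evaluating at one lifting of each $x^\alpha$ shows that $\Phi$ has nonnegative rank at most $\sigma+1$. Hence $\sigma\ge2^{\Omega(r^2)}=n^{\Omega(\log n)}$. ♦

Theorem 5 concerns linear programs chosen independently of $x^*$. It leaves open whether some other algorithm enforces the even-even inequalities in polynomial time. We have not tested the procedure of Section 5 computationally.
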